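# Polynomial-time reconstruction of random matrix products of width $n^{1/2-\epsilon}$ from the trace or a single entry, over large finite fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_d$ be $w\times w$ matrices of random affine forms in $n$ variables over $\mathbb F_q$. We show that the matrices can be recovered, up to the symmetries of the trace, from blackbox access to the single polynomial $\operatorname{tr}(X_1\cdots X_d)$. The algorithm is randomized and takes time $(nd\log q)^{O(1/\epsilon)}$ when $2\le w\le n^{1/2-\epsilon}$. It works for every length $d\ge14$, provided that $n$ is large in terms of $\epsilon$, the characteristic exceeds $w$, and $q\ge(nd)^{c/\epsilon}$ for an absolute constant $c$. The earlier polynomial-time algorithm for the trace needs $n\ge w^2d$.

Under the same assumptions and in the same time, we reconstruct a random algebraic branching program of width $w$ and length $d$. For these widths, this solves the average-case reconstruction problem of Kayal, Nair and Saha, whose algorithm takes time $(d^{w^3}n\log q)^{O(1)}$ for $w\le\sqrt n/2$.

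Both algorithms compute the low-degree syzygies of the gradient on a low-dimensional subspace. The determinants of the factors are read off from the points where these syzygies lose rank.

## 1 Introduction

### 1.1 Motivation and an overview

**Recovering a product from one polynomial.** A *linear matrix* is a matrix of affine forms. Kayal, Nair and Saha [KNS19] showed that a random product $X_1\cdots X_d$ of $w\times w$ linear matrices in $n\ge2w^2$ variables can be factored in polynomial time if all $w^2$ entries of the product can be queried. Their algorithm begins by factoring the determinant of the product.

In circuit reconstruction we see only one polynomial, so the determinant is not available. If the polynomial is an entry of the product, the model is an algebraic branching program (ABP). If it is the trace, the model is the cyclic version of an ABP. We study the average-case reconstruction of both. For a recent account of reconstruction in other models, see [KST26].

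**Earlier algorithms.** When $n\ge w^2d$, all the affine forms in a random product are linearly independent. Reconstruction is then an equivalence test. It takes polynomial time over suitable finite fields, both for ABPs [KNST18] and for the trace [MNS20]. This approach needs the number of variables to grow with the length.

For ABPs, the dependence on the length was removed in [KNS19], at the price of a running time of $(d^{w^3}n\log q)^{O(1)}$. That algorithm solves polynomial systems in $O(w^3)$ unknowns to find the *corner spaces*, which are spanned by the entries of the first and of the last matrix. Whether these spaces, and hence the ABP, can be found in polynomial time is the first question left open there. A trace has no distinguished end matrices, and we know of no earlier polynomial-time algorithm for it over finite fields when $w\ge2$ and $d$ is much larger than $n$.

**Our contribution.** We give polynomial-time algorithms for both models, for $w\le n^{1/2-\epsilon}$ and every $d\ge14$, over polynomially large finite fields of characteristic greater than $w$. The output has the same width and length as the input and is defined over the base field.

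One aim of [KNS19] was to bring reconstruction up to the widths at which natural lower bound arguments work. A trace of width $w$ is an ABP of width $w^2$, so the argument of Kumar [Kum17] works for traces up to $w=\sqrt{n/2}$. Our algorithm for the trace comes within a factor $n^\epsilon$ of this width. (Superpolynomial circuit lower bounds have recently been announced using the asymptotic spectrum of tensors; see [ZR26]. We do not use them.)

**Our approach.** Restrict the first partial derivatives of the input to a linear subspace, and call the results $g_j$. A *syzygy* is a tuple of polynomials with $\sum_js_jg_j=0$. Some syzygies come from changing bases between consecutive matrices, where the change of basis may depend polynomially on the point. For long products, we show that there is a degree, and a subspace of dimension $O(1/\epsilon)$, with two properties.

1. Syzygies of this kind are plentiful, even when $n$ is far smaller than $d$.
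2. There are no other syzygies, except for ones caused by the two ends of an ABP.

The rank of the evaluated syzygies therefore tells us where the matrices become singular, and this gives their determinants. For a trace we get all the determinants at once. For an ABP we get those away from the ends. We then cut out the part already learned and repeat, so that the corner spaces are found last.

Several ingredients come from earlier work. Linear syzygies of the unrestricted gradient form the Lie algebra used in [Kay12a, KNST18, MNS20]. Multiplying derivatives by polynomials is the idea of shifted partials [Kay12b]. Restricting derivatives to a subspace was used for learning in [GKQ14, GKS20]. The passage from determinants to matrices is that of [KNS19]. Recovering an arrangement from its tangent vector fields is in the spirit of [DK93].

### 1.2 The problems

**Definition 1.1 (Cycles and paths).** A $(w,d,n)$-*cycle* is a sequence $X=(X_1,\dots,X_d)$ of $w\times w$ linear matrices in $n$ variables. A $(w,d,n)$-*path*, or ABP, is defined in the same way, except that $X_1$ is $1\times w$ and $X_d$ is $w\times1$. In both cases the $X_i$ are called *layers*, and $X$ computes $f=\operatorname{tr}(X_1\cdots X_d)$. A cycle or path is *random* if all its coefficients are independent and uniform in $\mathbb F_q$.

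**Problem 1 (Reconstruction from the trace).** Given $w,d,n$ and a blackbox for the polynomial $f$ computed by a random $(w,d,n)$-cycle, find a $(w,d,n)$-cycle computing $f$.

**Problem 2 (Average-case ABP reconstruction [KNS19]).** Solve the same problem for paths.

### 1.3 Our results

Let $\mathbb F=\mathbb F_q$ and let $k\ge1$ be an integer. Throughout the paper we assume
$$w\ge2,\qquad d\ge14,\qquad n\ge1400\,k^3w^{2+2/k},\qquad \operatorname{char}\mathbb F>w,\qquad q\ge(nd)^{c_0k},\tag{1}$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 1 (Reconstruction from the trace).** *Assume (1). There is a randomized algorithm that, given a blackbox for the polynomial $f$ computed by a random $(w,d,n)$-cycle over $\mathbb F$, outputs a $(w,d,n)$-cycle over $\mathbb F$ computing $f$ with probability at least $1-1/(nd)$. The output agrees with the hidden cycle up to rotation, reversal with transposition, rescaling of layers, and changes of basis between consecutive layers. The running time is $(nd)^{O(k)}(\log q)^{O(1)}$.*

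**Theorem 2 (Average-case ABP reconstruction).** *Assume (1). There is a randomized algorithm that, given a blackbox for the polynomial $f$ computed by a random $(w,d,n)$-ABP over $\mathbb F$, outputs a $(w,d,n)$-ABP over $\mathbb F$ computing $f$ with probability at least $1-1/(nd)$. The running time is $(nd)^{O(k)}(\log q)^{O(1)}$.*

**Remarks.**

1. *Polynomial time.* Take $k=\lceil1/\epsilon\rceil$. If $w\le n^{1/2-\epsilon}$, then $w^{2+2/k}\le n^{1-\epsilon}$. So the condition on $n$ holds once $n$ is large in terms of $\epsilon$.

2. *Widths close to $\sqrt n$.* Taking $k=\lceil\log_2w\rceil$ covers $n\ge5600\,w^2\lceil\log_2w\rceil^3$ in quasi-polynomial time, over fields of quasi-polynomial size. We do not obtain polynomial time in the whole range $n\ge4w^2$ of [KNS19].

3. *Non-degenerate inputs.* The algorithms work for every input outside a hypersurface of degree $(nd)^{O(k)}$ in the space of coefficients. The theorems therefore remain true if each coefficient is drawn independently and uniformly from its own arbitrary set of at least $(nd)^{c_0k}$ field elements.

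### 1.4 Algorithms and their analysis

A *copy* of a square layer $X_i$ is a matrix $CX_iC'$ or $(CX_iC')^T$, with $C,C'\in\mathrm{GL}(w,\mathbb F)$. The algorithms have the following stages.

1. *Computing the syzygies (Section 3).* This is a linear system of size $(nd)^{O(k)}$. Lemmas 3.1–3.3 establish the two properties stated in Section 1.1.

2. *Finding the determinants on a plane (Section 4.1).* For a cycle, the syzygies lose rank exactly where two of the curves $\det X_i=0$ meet, and these points determine the curves. For a path, they lose rank along the curves themselves, for all layers far enough from the ends.

3. *Finding copies of the layers (Section 4.2).* Varying the plane gives a blackbox for each of these determinants. A determinant equivalence test turns the blackbox into a copy of the layer.

4. *Arranging the copies (Section 5).* Second derivatives of $f$ show which copies are consecutive and how to join them. This finishes the algorithm for a cycle.

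5. *Shortening a path (Section 6).* We replace the known middle segment by a random one and return to Stage 1. The length halves in each round.

### 1.5 Some questions

(a) Can the trace be handled in polynomial time when $n=O(w^2)$?

(b) Can the field size be reduced to a constant, if queries from an extension field are allowed?

(c) Is it enough to assume that every set of $O(1)$ layers has linearly independent entries?

## 2 Preliminaries

### 2.1 Notations

We replace $f$ by $x_0^df(\mathbf x/x_0)$, for which interpolation gives a blackbox, and set $x_0=1$ at the end. So from now on all entries are linear forms, and $n$ counts $x_0$ as well. We write $\overline{\mathbb F}$ for the algebraic closure of $\mathbb F$.

A quantity is *small* if it is at most $(nd)^{O(k)}$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(nd)^{O(k)}/q$. A condition on cycles or paths is *generic* if it holds outside the zero set of a nonzero polynomial of small degree in their coefficients. By the Schwartz–Zippel lemma, a random input satisfies a generic condition w.h.p. We take union bounds only over a small number of events, so (1) makes the total failure probability at most $1/(nd)$.

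Put $b=\lceil kw^{1/k}\rceil\ge2$. Call the length $d$ *long* if $d\ge14b^2$ and *short* otherwise. Define
$$(\kappa,\beta,r)=\begin{cases}(k+1,\ b,\ \lfloor d/(14b^2)\rfloor)&\text{if $d$ is long,}\\ (w,\ 1,\ 1)&\text{if $d$ is short,}\end{cases}$$
and set
$$m=6\kappa,\qquad \nu=n-m,\qquad a=\beta(r+1).$$
Split the variables into $\mathbf t=(t_1,\dots,t_m)$ and $\mathbf y=(y_1,\dots,y_\nu)$. Let $S=\mathbb F[\mathbf t]$, and let $S_e$ be its part of degree $e$, with $S_{-1}=0$. The parameters have four properties.

- **(P1)** There are at least $w$ monomials of degree $\beta$ in $\kappa$ variables. In the long case this follows from $\binom{b+k}{k}\ge(b/k)^k$.
- **(P2)** We have $\lfloor d/3\rfloor\ge2\beta(r+1)$, $\ d-2a\ge2\beta(2a+r)$ and $a\le d/(7\beta)$. All three follow from $d\ge14\beta^2r$ and $a\le2\beta r$.
- **(P3)** In the short case, $\nu\ge dw^2$. In the long case, $\nu\ge mw^2\lceil d/r\rceil+2w$. These follow from (1) and $b\le2kw^{1/k}$, using $\lceil d/r\rceil\le28b^2$ in the long case.
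- **(P4)** The dimension of $S_e$ is small for $e\le2a+r$. In the long case $m=O(k)$, and in the short case $e\le5$.

The *inner layers* are all the layers of a cycle, and the layers $X_{a+1},\dots,X_{d-a}$ of a path.

### 2.2 Algorithmic preliminaries

The linear relations among $N$ blackbox polynomials can be found w.h.p. by evaluating them at $N$ random points, when $N$ and the degrees are small. Derivatives of constant order can be evaluated by interpolation.

For ternary forms over $\mathbb F$, we can compute gcds and irreducible factors in randomized polynomial time [vzGK85]. If a list of ternary forms has finitely many common projective zeros, resultants and univariate factoring find these zeros in randomized polynomial time. Each zero is represented in its own extension field of polynomial degree.

**Lemma 2.1 ([GGKS19, Die49]).** *Suppose $q\ge10w^4$ and $\operatorname{char}\mathbb F\nmid w(w-1)$. Let $X$ be a $w\times w$ matrix of linearly independent linear forms, and let $c\in\mathbb F^\times$. From a blackbox for $c\det X$, a copy of $X$ can be computed w.h.p. in time $(n\log q)^{O(1)}$.*

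*Proof.* The cofactors of $X$ are linearly independent. So the derivative of $\det X$ along a vector $v$ vanishes exactly when $X(v)=0$. Linear algebra therefore finds the span of the entries of $X$ and reduces the number of variables to $w^2$.

Under the stated assumptions on $\mathbb F$, the equivalence test of [GGKS19] returns a matrix $Z$ of independent linear forms over $\mathbb F$ with $\det Z=c\det X$. Its error can be reduced by checking the answer and repeating. An invertible linear map on matrices that preserves singularity has the form $Y\mapsto CYC'$ or $Y\mapsto(CYC')^T$ [Die49]. Hence $Z$ is a copy of $X$. ∎

### 2.3 A few useful facts

The first two claims bound the degrees of exceptional sets.

**Claim 2.1.** *Let $V'\to V\to V''$ be linear maps with zero composition, whose matrix entries are polynomials of degree at most $d$ in parameters $\xi$. Suppose the sequence is exact for one value of $\xi$ over $\overline{\mathbb F}$. Then it is exact outside the zero set of a nonzero polynomial of degree at most $d\dim V$.*

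*Proof.* At the given value, choose nonzero minors of the two maps whose sizes add up to $\dim V$. Take their product. ∎

The cases $V'=0$ and $V''=0$ cover injectivity and surjectivity.

**Claim 2.2.** *Let $F_j$ and $G$ be polynomials of degree at most $D$ in $\xi,p_1,p_2,p_3$. Let $\Omega$ be the set of $\xi$ for which some $p\in\overline{\mathbb F}^3$ satisfies $G\ne0$ and all $F_j=0$. If $\Omega$ is not Zariski dense, then it lies in a hypersurface of degree $D^{O(1)}$.*

*Proof.* Some nonzero polynomial in $\xi$ vanishes on $\Omega$. By the Nullstellensatz, the $F_j$ and $1-p_0G$ therefore generate the unit ideal of $\mathbb F(\xi)[p_0,\dots,p_3]$. There are four variables, so there is a certificate of degree $D^{O(1)}$ [Kol88]. Its coefficients solve a linear system with $D^{O(1)}$ equations. Clearing denominators by Cramer's rule gives a nonzero polynomial in $\xi$ of degree $D^{O(1)}$ that vanishes on $\Omega$. ∎

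Forms $h_1,\dots,h_N$ of equal degree are *$\rho$-independent* if $\sum c_jh_j=0$ with $\deg c_j\le\rho$ forces all $c_j=0$. Claims 2.3 and 2.5 below hold over any field.

**Claim 2.3 (Separation).** *Let $\mathbf t=\mathbf t'\sqcup\mathbf t''$. Let $\mathfrak a\subseteq S$ be an ideal generated by polynomials in $\mathbf t'$, and let $h_j\in\mathbb F[\mathbf t'']$ be $\rho$-independent. If the polynomials $c_j\in S$ have degree at most $\rho$ in $\mathbf t''$ and $\sum c_jh_j\in\mathfrak a$, then every $c_j$ lies in $\mathfrak a$.*

*Proof.* The ring $S/\mathfrak a$ is a free $\mathbb F[\mathbf t'']$-module with a basis of polynomials in $\mathbf t'$. In this basis the coordinates of each $c_j$ have degree at most $\rho$. Apply independence to each coordinate. ∎

The case $\mathfrak a=0$ shows that $\rho$-independence survives adding variables. Applied twice, it shows that the pairwise products of two $\rho$-independent families in disjoint variables are $\rho$-independent.

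**Claim 2.4.** *The following exist over $\overline{\mathbb F}$.*

*(a) A product of $\beta(\rho+1)$ linear matrices in $\kappa$ variables, the first $1\times w$ and the rest $w\times w$, whose entries are $\rho$-independent.*

*(b) For each $\ell\ge2\beta(\rho+1)$, a product of $\ell$ square linear matrices in $2\kappa$ variables, with nonzero pairwise coprime determinants, whose $w^2$ entries are $\rho$-independent.*

*Proof.* By (P1), choose distinct monomials $\mu_1,\dots,\mu_w$ of degree $\beta$. For $i\ne j$, the exponent of some variable in $\mu_i^{\rho+1}$ exceeds its exponent in $\mu_j^{\rho+1}$ by more than $\rho$. Hence the $\mu_i^{\rho+1}$ are $\rho$-independent. The matrix $\Lambda=\operatorname{diag}(\mu_i^{\rho+1})$ is a product of $\beta(\rho+1)$ diagonal linear matrices. Multiplying it by the all-ones row proves (a).

For (b), take $\Lambda J\Lambda'$, where $J$ is the all-ones matrix and $\Lambda'$ is $\Lambda$ in new variables. Pad this product with factors $t_1I$ to reach length $\ell$. Its entries are $\rho$-independent. Thus independence is a nonempty open condition on the factors. Having nonzero pairwise coprime determinants is one too, so the two conditions can be met together. ∎

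Given matrices $B_i$ and $E_i$, and an interval $I=[u,v]$, write
$$B_I=B_u\cdots B_v,\qquad D_I(E)=\sum_{i\in I}B_u\cdots B_{i-1}E_iB_{i+1}\cdots B_v .$$

**Claim 2.5 (Peeling).** *Let $B_u,\dots,B_v$ be square linear matrices with nonzero pairwise coprime determinants. Suppose $D_I(E)=B_IG'-GB_I$, where the $E_i$ have entries in $S_r$ and $G,G'$ have entries in $S_{r-1}$. Then there are matrices $G_{u-1}=G,\ G_u,\dots,G_v=G'$ over $S_{r-1}$ with $E_i=B_iG_i-G_{i-1}B_i$ for all $i\in I$.*

*Proof.* If $u=v$, this is the hypothesis. Otherwise let $J=[u+1,v]$. The hypothesis rearranges to
$$B_u^{-1}(E_u+GB_u)=(B_JG'-D_J(E))B_J^{-1}.$$
Call this matrix $G_u$. Its denominators divide both $\det B_u$ and $\det B_J$, so its entries are polynomials, and they lie in $S_{r-1}$. Now $E_u=B_uG_u-GB_u$ and $D_J(E)=B_JG'-G_uB_J$. Induction finishes the proof. ∎

## 3 Low-degree syzygies of the gradient

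Write $X_i=B_i(\mathbf t)+A_i(\mathbf y)$. Put $g_j=(\partial f/\partial y_j)|_{\mathbf y=0}$, and define
$$\mathcal Z=\Big\{s\in S_r^\nu:\ \sum_js_jg_j=0\Big\}.$$
By (P4), a basis of $\mathcal Z$ can be computed w.h.p. with a small number of queries and field operations.

Let $\mathcal E_e$ be the space of tuples $E=(E_1,\dots,E_d)$ in which $E_i$ has the shape of $X_i$ and entries in $S_e$. Substituting $s_j$ for $y_j$ gives a tuple $A(s)=(A_i(s))_i$. The product rule says
$$\sum_js_jg_j=\operatorname{tr}D_{[1,d]}(A(s)).\tag{2}$$

Let $\mathcal G_e$ be the space of tuples $G=(G_0,\dots,G_d)$ of square matrices over $S_e$. Here $G_1,\dots,G_{d-1}$ are $w\times w$. For a cycle, $G_0=G_d$ is also $w\times w$; for a path, $G_0=G_d=0$. Define $\gamma:\mathcal G_{e-1}\to\mathcal E_e$ by
$$\gamma(G)_i=B_iG_i-G_{i-1}B_i .$$
This is the infinitesimal form of a change of basis between layers. The sum defining $D_I$ telescopes:
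$$D_{[u,v]}(\gamma(G))=B_{[u,v]}G_v-G_{u-1}B_{[u,v]}.\tag{3}$$
By (2) and (3), a tuple $s\in S_r^\nu$ lies in $\mathcal Z$ whenever $A(s)$ is in the image of $\gamma$.

### 3.1 Changes of basis give many syzygies

**Lemma 3.1.** *For both cycles and paths, the following condition is generic:*
$$\mathcal E_{r-1}=A(S_{r-1}^\nu)+\gamma(\mathcal G_{r-2}).\tag{N1}$$

*Proof.* By Claim 2.1, one example is enough. In the short case $r=1$ and $\nu\ge dw^2$, so we can make $A$ surjective.

In the long case, divide the square layers into at most $\lceil d/r\rceil$ blocks of at most $r$ consecutive layers. For a path, give the entries of $A_1$ and $A_d$ their own $2w$ variables. Choose distinct scalars $\theta_i$, and for the square layers put
$$B_i=\lambda_iI,\qquad \lambda_i=\sum_{l=1}^m\theta_i^{\,l-1}t_l .$$
Any $m$ of the $\lambda_i$ are linearly independent. We use $G_i$ only when layers $i$ and $i+1$ lie in the same block. The problem now splits into one problem for each block and each of the $w^2$ matrix positions. By (P3), each of these can be given $m$ variables of $\mathbf y$ for itself.

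Number the layers of a block $1,\dots,\ell$, where $\ell\le r$. Let $\varepsilon_1,\dots,\varepsilon_\ell$ be the standard basis of $S^\ell$. Give the $m$ variables the coefficient vectors
$$\varepsilon_1\qquad\text{and}\qquad\sum_i\theta_i^{\,j}\varepsilon_i\quad(0\le j\le m-2).$$
Let $Q$ be the quotient of the module $S^\ell$ by these vectors and by all $\lambda_i\varepsilon_i-\lambda_{i+1}\varepsilon_{i+1}$. We must show that $Q$ vanishes in degree $r-1$.

In $Q$ we have $\lambda_i\varepsilon_i=0$ for every $i$. Since Vandermonde matrices are invertible, any $m-1$ of the $\varepsilon_i$ are linear combinations of the others, and $Q=0$ if $\ell<m$. If $\ell\ge m$, it follows that $\pi_K=\prod_{i\notin K}\lambda_i$ annihilates $Q$ for every $K\subset[\ell]$ of size $m-1$.

The $\pi_K$ form a basis of $S_{\ell-m+1}$, as in [CY77]. Indeed, their number $\binom{\ell}{m-1}$ is the dimension of that space. They are independent because, at the projective point where $\lambda_i=0$ for all $i\in K$, only $\pi_K$ is nonzero. So $Q$ vanishes in all degrees from $\ell-m+1$ on, and $\ell-m+1\le r-1$. ∎

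### 3.2 A cycle has no other syzygies

**Lemma 3.2.** *The following condition on cycles is generic.*

**(N2)** *Every $E\in\mathcal E_r$ with $\operatorname{tr}D_{[1,d]}(E)=0$ lies in $\gamma(\mathcal G_{r-1})$.*

*Proof.* By (3) this is an exactness condition, so one example is enough. Cut $[1,d]$ into three intervals $I_1,I_2,I_3$, each of length at least $2\beta(r+1)$. Give each interval its own $2\kappa$ variables of $\mathbf t$. By Claim 2.4, we can choose the $B_i$ with nonzero pairwise coprime determinants so that each $P_l=B_{I_l}$ has $r$-independent entries.

Put $D_l=D_{I_l}(E)$. The hypothesis on $E$ reads
$$\operatorname{tr}(D_1P_2P_3)+\operatorname{tr}(P_1D_2P_3)+\operatorname{tr}(P_1P_2D_3)=0.\tag{4}$$
So $\operatorname{tr}(D_1P_2P_3)$ lies in the ideal generated by the entries of $P_1$. The entries of $P_2P_3$ are sums over disjoint subsets of an $r$-independent family, so they are $r$-independent. The entries of $D_1$ have degree at most $r$ in the variables of $I_2$ and $I_3$. By Claim 2.3, the entries of $D_1$ lie in the ideal of $P_1$.

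The same holds for the other two intervals. Hence $D_l=T_l(P_l)$, where $T_l$ is a linear map on $w\times w$ matrices with coefficients in $S_{r-1}$.

Now (4) is a relation, with coefficients in $S_{r-1}$, among the products of one entry from each $P_l$. These products are $r$-independent. Therefore
$$\operatorname{tr}(T_1(Y_1)Y_2Y_3)+\operatorname{tr}(Y_1T_2(Y_2)Y_3)+\operatorname{tr}(Y_1Y_2T_3(Y_3))=0$$
for all matrices $Y_1,Y_2,Y_3$.

This identity describes the infinitesimal symmetries of matrix multiplication (compare [dG78]), and we solve it directly. Define $\Psi$ by $\operatorname{tr}(\Psi(Y)Y_3)=-\operatorname{tr}(Y\,T_3(Y_3))$. Then
$$\Psi(Y_1Y_2)=T_1(Y_1)Y_2+Y_1T_2(Y_2).$$
Put $u=T_1(I)$ and $v=T_2(I)$. Setting one argument to $I$ gives $T_1(Y)=\Psi(Y)-Yv$ and $T_2(Y)=\Psi(Y)-uY$. Substituting back shows that $Y\mapsto\Psi(Y)-uY-Yv$ is a derivation.

Every derivation of a full matrix algebra is inner. Applying this to the coefficient of each monomial of $S_{r-1}$, we get matrices $g,h$ over $S_{r-1}$ with $\Psi(Y)=gY+Yh$. Then $T_3(Y)=-hY-Yg$. With $P=P_1P_2P_3$, we obtain
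$$D_{[1,d]}(E)=\Psi(P_1P_2)P_3+P_1P_2T_3(P_3)=gP-Pg .$$
Claim 2.5, with $G=G'=-g$, gives $E\in\gamma(\mathcal G_{r-1})$. ∎

### 3.3 A path has no other syzygies on its inner layers

Near the ends of a path, the partial products have low degree and satisfy further relations. We avoid describing them by treating each end as a single vector. Put
$$I=[a+1,d-a],\qquad L=B_{[1,a]},\qquad P=B_I,\qquad R=B_{[d-a+1,d]} .$$

**Lemma 3.3.** *The following condition on paths is generic.*

**(N2′)** *The entries of $P$ are $2a$-independent. Moreover, suppose that a row $L'$ and a column $R'$ over $S_{a+r-1}$, and matrices $(E_i)_{i\in I}$ over $S_r$, satisfy*
$$L'PR+L\,D_I(E)\,R+LPR'=0.\tag{5}$$
*Then there are matrices $G_a,\dots,G_{d-a}$ over $S_{r-1}$ with*
$$L'=LG_a,\qquad E_i=B_iG_i-G_{i-1}B_i\ \ (i\in I),\qquad R'=-G_{d-a}R .$$

*Proof.* By (3), every tuple of the last form satisfies (5). So the two assertions are injectivity and exactness conditions on spaces of small dimension, and one example is enough.

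Use disjoint sets of variables for $L$, $P$ and $R$. By Claim 2.4 and (P2), we can make the entries of $L$ and of $R$ be $r$-independent. We can also make the entries of $P$ be $(2a+r-1)$-independent, with the factors of $P$ having nonzero pairwise coprime determinants.

Put $H=RL$, $\ H'=R'L+RL'$ and $D=D_I(E)$. The entries of $H$ are $r$-independent, and (5) becomes
$$\operatorname{tr}(PH')+\operatorname{tr}(DH)=0 .$$
The entries of $D$ have degree at most $r$ in the variables outside $P$. By Claim 2.3, $D=T(P)$ for a linear map $T$ with coefficients in $S_{r-1}$.

Let $T^*$ be the adjoint of $T$ under the trace pairing. Then $\operatorname{tr}\big(P(H'+T^*(H))\big)=0$. The entries of $H'+T^*(H)$ have degree $2a+r-1$, so they vanish. Thus
$$RL'=-R'L-T^*(H).$$
Every entry on the right lies in the ideal generated by the entries of $L$. Apply Claim 2.3 to a single nonzero entry of $R$, which is $\rho$-independent for every $\rho$. It shows that the entries of $L'$ lie in this ideal. So $L'=LG$, and by symmetry $R'=-G'R$, with $G,G'$ over $S_{r-1}$.

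Equation (5) now reads $L(GP+D-PG')R=0$. The middle matrix has degree at most $r$ in the variables of $L$ and $R$. By Claim 2.3 with $\mathfrak a=0$, it is zero. Claim 2.5 completes the proof. ∎

### 3.4 Regular cycles and paths

We need two more conditions of general position. By *the plane* we mean the projective plane with coordinates $t_1,t_2,t_3$, where all other variables are zero. By *the line* we mean $t_3=0$ in the plane. Points are taken over $\overline{\mathbb F}$.

For a square layer, let $\delta_i$ be the restriction of $\det X_i$ to the plane. For a point $p$, let $\gamma_p:\mathcal G_0\to\mathcal E_0$ be the map $\gamma$ with each $B_i$ replaced by $B_i(p)$, taken over $\overline{\mathbb F}$.

**(N3)** The curves $\delta_i=0$ are smooth, and hence absolutely irreducible. Any two meet transversally and away from the line, and no three have a common point. In addition:

- For a cycle, $\dim\ker\gamma_p=w$ at each point of the plane that lies on at most one of the curves.
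- For a path, the vectors $B_1$ and $B_d$ vanish nowhere on the line, and $f$ has no common zero with any $\delta_i$ on the line.

**(N4)** The entries of any two layers, taken together, are linearly independent. For distinct square layers $X_i$ and $X_j$, consider the product $X_{i+1}\cdots X_{j-1}$, with indices read cyclically. If this product is nonempty, its $w^2$ entries remain linearly independent on the subspace $X_i=X_j=0$.

**Lemma 3.4.** *Conditions (N3) and (N4) are generic.*

*Proof.* Consider (N3). At a fixed point $p$, the matrices $B_i(p)$ and their derivatives in two transverse directions are free parameters. Each of the following events has codimension at least 3 in these parameters.

- A curve is singular at $p$. Corank at least 2 has codimension 4. Corank 1 has codimension 1, and singularity then imposes two independent linear conditions on the derivatives.
- Two curves that are smooth at $p$ are tangent there, or three curves pass through $p$.
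- In a cycle, all layers other than $B_i$ are invertible at $p$, and $\dim\ker\gamma_p\ne w$. In this case $\ker\gamma_p$ is isomorphic to the centralizer of $(B_{i+1}\cdots B_{i-1}B_i)(p)$, and this product is an invertible linear function of $B_i(p)$. A centralizer has dimension $w$ unless some eigenspace has dimension at least 2, which is a condition of codimension 3.

Since $p$ ranges over a plane, the inputs for which one of these events occurs are not dense. The events excluded on the line have codimension at least 2 at a fixed point, because $w\ge2$. So the inputs for which they occur are not dense either. Claim 2.2 gives the degree bound.

For (N4), the first assertion is a rank condition. For the second, parametrize the subspace $X_i=X_j=0$ by Cramer's rule. Independence is then witnessed by a $w^2\times w^2$ minor of a coefficient matrix, which has degree $(wd)^{O(1)}$. For an example, fill $X_i$ and $X_j$ with distinct variables. Fill one layer of the product with new variables, or both $X_d$ and $X_1$ if the product passes through the ends of a path. Make its other layers $xI$, for one more variable $x$. ∎

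Let $\Theta_d$ be the product of the polynomials that witness genericity in Lemmas 3.1–3.4, for the shape under consideration. It is nonzero and has small degree. We call $X$ *regular* if $\Theta_d(X)\ne0$. A regular cycle or path satisfies (N1), (N3), (N4), and whichever of (N2), (N2′) applies.

## 4 From syzygies to layers

### 4.1 Finding the determinants on a plane

Assume that $X$ is regular. For a point $p$ of the plane, let $\mathcal Z(p)\subseteq\overline{\mathbb F}^\nu$ be the span of the vectors $s(p)$ with $s\in\mathcal Z$. Put
$$c(p)=\nu-\dim\mathcal Z(p).$$
The rank conditions of Section 3 persist over $\overline{\mathbb F}$, and we extend scalars without further mention.

**Lemma 4.1.** *The map $\overline{\mathbb F}^\nu\to\operatorname{coker}\gamma_p$ induced by $A$ is onto, and its kernel is contained in $\mathcal Z(p)$. For a cycle, its kernel equals $\mathcal Z(p)$.*

*Proof.* Evaluating (N1) at $p$ shows that the map is onto.

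Suppose $A(v)=\gamma_p(G)$, with $v$ and $G$ constant. Choose a linear form $\tau$ with $\tau(p)=1$. The entries of $\tau A(v)-\gamma(G)$ are linear forms that vanish at $p$. Hence
$$\tau A(v)-\gamma(G)=\sum_l\tau_lE^{(l)},$$
where $E^{(l)}\in\mathcal E_0$ and the $\tau_l$ are linear forms vanishing at $p$. By (N1), there are $s^{(l)}\in S_{r-1}^\nu$ such that $\tau^{r-1}E^{(l)}-A(s^{(l)})$ lies in the image of $\gamma$. Put
$$s=\tau^rv-\sum_l\tau_ls^{(l)} .$$
Then $A(s)$ lies in the image of $\gamma$, so $s$ is a syzygy. Also $s(p)=v$.

For a cycle, (2) and (N2) show that $A(s)$ lies in the image of $\gamma$ for every $s\in\mathcal Z$. Evaluating at $p$ gives the reverse inclusion. ∎

**Lemma 4.2.** *For a regular cycle, $c(p)>w$ exactly at the points where two of the curves $\delta_i=0$ meet. Up to a scalar, $\delta_1\cdots\delta_d$ is the only nonzero ternary form of degree $wd$ that vanishes to order at least 2 at all these points.*

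*Proof.* The source and target of $\gamma_p$ have the same dimension. So Lemma 4.1 gives $c(p)=\dim\ker\gamma_p$. By (N3), this equals $w$ away from the intersection points.

We show next that $\dim\ker\gamma_p\ge w+1$ whenever two matrices $B_i(p)$ and $B_j(p)$ are singular. The tuples of constant matrices with this property form an irreducible variety, and the dimension of a kernel can only increase under specialization. So we may assume that $0$ is a simple eigenvalue of the product, which is a nonempty open condition on this variety.

At each position of the cycle, split $\overline{\mathbb F}^w$ into the kernel and the image of the cyclic product starting there. These have dimensions $1$ and $w-1$, and the layers respect the splittings. On the images, all layers are invertible. The images therefore contribute to $\ker\gamma_p$ the centralizer of a $(w-1)\times(w-1)$ matrix, which has dimension at least $w-1$. On the kernels, layers $i$ and $j$ must be zero. They cut the cycle into two arcs, and a scalar can be chosen freely on each arc. This gives two more dimensions.

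For the last assertion, the product $\delta_1\cdots\delta_d$ clearly has the stated property. Let $F$ be any form of degree $wd$ with the property. By (N3), the curve $\delta_i=0$ contains $w^2(d-1)$ distinct intersection points. So it meets $F=0$ with total multiplicity at least $2w^2(d-1)>w\cdot wd$. By Bézout's theorem, $\delta_i$ divides $F$. This holds for every $i$, and the degrees agree. ∎

**Lemma 4.3.** *For a regular path, every irreducible curve on which $c(p)\ge2$ is one of the curves $\delta_i=0$. The curves of all inner layers have this property.*

*Proof.* By (N3), the vectors $B_1$ and $B_d$ vanish at only finitely many points of the plane. Let $p$ avoid these points and all the curves $\delta_i=0$. An element of $\ker\gamma_p$ is determined by $G_1$, subject only to
$$B_1(p)\,G_1=0\qquad\text{and}\qquad G_1\,B_{[2,d]}(p)=0 .$$
So the kernel has dimension $(w-1)^2$. Lemma 4.1 gives
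$$c(p)\le\dim\operatorname{coker}\gamma_p=(d-2)w^2+2w-(d-1)w^2+(w-1)^2=1 .$$

Now let $X_i$ be inner, and suppose $\delta_i(p)=0$ and $f(p)\ne0$. Consider two functionals on $\mathcal E_0$:
$$\varphi_1(E)=\operatorname{tr}D_{[1,d]}(E)(p),\qquad \varphi_2(E)=\operatorname{tr}\big(\operatorname{adj}(B_i(p))\,E_i\big).$$
Both vanish on the image of $\gamma_p$. The second is nonzero because the curve is smooth. On the tuple $(B_1(p),0,\dots,0)$ they take the values $f(p)$ and $0$. So they are linearly independent. By the surjectivity in Lemma 4.1, so are $\varphi_1\circ A$ and $\varphi_2\circ A$.

Let $s\in\mathcal Z$ and $E=A(s)$. By (2), $\varphi_1(E(p))=0$. Equation (5) holds with $L'=D_{[1,a]}(E)$ and $R'=D_{[d-a+1,d]}(E)$. So (N2′) gives $E_i=B_iG_i-G_{i-1}B_i$, and hence $\varphi_2(E(p))=0$. Thus $c(p)\ge2$.

By (N3), the points with $f(p)\ne0$ are dense in the curve. The condition $c(p)\ge2$ is closed, so it holds on the whole curve. ∎

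**Algorithm 1 (Determinants on the plane).**

1. Compute a basis of $\mathcal Z$ and restrict it to the plane. Let $N$ be the matrix with these vectors as columns.
2. For a cycle, find the common zeros of the minors of $N$ of order $\nu-w$. Solve a linear system for a nonzero form $\Delta$ of degree $wd$ that vanishes to order at least 2 at these points.
3. For a path, let $\Delta$ be the gcd of the minors of $N$ of order $\nu-1$.
4. Output the distinct irreducible factors of $\Delta$.

The minors need not be listed. Those of a fixed order span a space of ternary forms of dimension at most $(nr+1)^2$. By the Cauchy–Binet formula, $\det(VNV')$ lies in this space for all constant matrices $V,V'$ of the right shape, and every minor has this form. For random $V,V'$, it avoids any fixed proper subspace w.h.p. So $(nr+1)^2$ samples give a spanning set.

By Lemmas 4.2 and 4.3, w.h.p. the output consists of scalar multiples of some of the $\delta_i$, including those of all inner layers. The running time is $(nd)^{O(k)}(\log q)^{O(1)}$.

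### 4.2 Finding copies of the layers

**Lemma 4.4.** *Given a blackbox for the polynomial computed by a regular cycle or path, one can compute w.h.p. a list of copies of distinct square layers that includes a copy of every inner layer. The running time is $(nd)^{O(k)}(\log q)^{O(1)}$.*

*Proof.* We match factors across planes through a common line, as in [KT90]. For an $n\times n$ matrix $U$, the polynomial $f(U\mathbf x)$ is computed by $X(U\mathbf x)$. The expression $\Theta_d(X(U\mathbf x))$ is a polynomial of small degree in $U$, and it is nonzero at $U=I$.

Choose the first two columns $u_1,u_2$ of $U$ at random, and keep them fixed. W.h.p. the expression remains a nonzero polynomial in the other columns. Then each run of Algorithm 1 on $f(U\mathbf x)$, with uniformly random remaining columns, succeeds w.h.p.

Make one such run and restrict its outputs to $t_3=0$. This gives binary forms
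$$e_i=c_i\det X_i(t_1u_1+t_2u_2),\qquad c_i\in\mathbb F^\times,$$
which serve as labels. By (N3), the determinants of different layers have nonzero, non-proportional restrictions to this line.

To evaluate $c_i\det X_i$ at a uniformly random point $u_3$, run Algorithm 1 with $u_3$ as the third column and fresh later columns. Select the output whose restriction to the line is proportional to $e_i$. Rescale it so that the restriction equals $e_i$, and evaluate it at $(0,0,1)$. To evaluate at an arbitrary point $\mathbf x$, interpolate from $w+1$ points $\mathbf x+\theta v$, with $v$ random and $\theta\ne0$. Each of these points is uniformly distributed.

Apply Lemma 2.1 to the blackbox of each label. If some run has no output matching the label, discard the label. W.h.p. all runs succeed. In that case no label of an inner layer is discarded, and every value returned for any label is correct. ∎

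## 5 Reconstruction from the trace: Proof of Theorem 1

It remains to put the copies in order. The test below applies to paths as well as cycles.

Let $Z$ and $Z'$ be copies of two different square layers. By (N4), we can choose coordinates in which their entries are distinct variables. Let $\mathbf x'$ denote the other variables. Say that $Z'$ *follows* $Z$ with *link* $T$ if the part of $f$ that is bilinear in $Z$ and $Z'$ equals
$$\operatorname{tr}\big(Z\,T\,Z'\,K(\mathbf x')\big)$$
for a constant matrix $T$ and a polynomial matrix $K$.

To test this, arrange the coefficients of the monomials $Z_{gh}Z'_{uv}$ in an array with rows indexed by $(h,u)$ and columns by $(v,g)$. Its entries are polynomials in $\mathbf x'$, and interpolation gives blackboxes for them. The condition says that the rows span at most one dimension over $\mathbb F$. Random evaluations decide this w.h.p. and find $T$ up to a scalar.

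**Lemma 5.1.** *Assume (N4), and let $Z=CX_iC'$. A copy $Z'$ of another square layer follows $Z$ if and only if $Z'=\widetilde CX_{i+1}\widetilde C'$ for some invertible $\widetilde C,\widetilde C'$. In that case the link is a nonzero multiple of $(\widetilde CC')^{-1}$.*

*Proof.* Let $Z'$ be a copy of $X_j$. The bilinear part of $f$ is $\operatorname{tr}(X_iVX_jW)$, where $V$ and $W$ are the two cyclic products between these layers, restricted to $X_i=X_j=0$. By (N4), each of $V$ and $W$ is either an empty product or has linearly independent entries.

Absorb the constant matrices into $V$ and $W$, obtaining $\widetilde V$ and $\widetilde W$. The coefficient of $Z_{gh}Z'_{uv}$ is $\widetilde V_{hu}\widetilde W_{vg}$ if $Z'$ is an untransposed copy, and $\widetilde V_{hv}\widetilde W_{ug}$ if it is a transposed one. Following requires this coefficient to equal $T_{hu}K_{vg}$.

In the untransposed case, this holds exactly when $\widetilde V$ is a scalar function times a constant matrix. By (N4), that happens exactly when $V$ is empty. Then $j=i+1$ and $\widetilde V=(\widetilde CC')^{-1}$.

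In the transposed case, fix $u,g$ with $\widetilde W_{ug}\ne0$. Following would make every column of $\widetilde V$ a multiple of one constant vector. Since $w\ge2$, this is impossible both for an invertible constant matrix and for a matrix with linearly independent entries. ∎

If $Z$ is a transposed copy, the lemma applies to the reversed sequence $X_d^T,\dots,X_1^T$. This sequence computes the same polynomial and also satisfies (N4).

*Proof of Theorem 1.* A random cycle is regular w.h.p. Lemma 4.4 then gives a copy of each of its $d$ layers. Form a directed graph on these copies and their transposes, with an edge from $Z$ to $Z'$ when $Z'$ follows $Z$. By Lemma 5.1, the graph consists of two directed cycles of length $d$, one for each orientation.

Take one of them, with vertices $Z_1,\dots,Z_d$ and links $T_1,\dots,T_d$. After rotating and possibly reversing the hidden cycle, we have $Z_i=C_iX_iC_i'$. Then $Z_iT_i$ is a nonzero multiple of $C_iX_iC_{i+1}^{-1}$, where $C_{d+1}=C_1$. Hence $\operatorname{tr}\prod_i(Z_iT_i)$ is a nonzero multiple of $f$. One random evaluation determines the scalar w.h.p. Divide the first layer by it and output the cycle. ∎

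## 6 Average-case ABP reconstruction: Proof of Theorem 2

### 6.1 Cutting out a known segment

Let $X$ be a regular path. Suppose we have copies of distinct square layers, including all the inner ones. Build the graph of Section 5 and take a longest directed path in it. The inner layers are consecutive and number more than $d/2$, so this directed path contains them all.

Multiplying its vertices and links gives an explicit product of linear matrices
$$M=C\,X_{a'+1}\cdots X_{d-a''}\,C',\qquad 1\le a',a''\le a,\tag{6}$$
or the transpose of such a product. The algorithm knows $h=a'+a''$ from the length of $M$. It does not need $a'$ and $a''$ separately.

We describe the untransposed case. In the other case the matrix $H$ below is transposed too. This does not affect the analysis, since the transpose of a random product of square linear matrices is again such a product.

Define
$$H=C'^{-1}\,(X_{d-a''+1}\cdots X_d)\,(X_1\cdots X_{a'})\,C^{-1}.\tag{7}$$
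This is a $w\times w$ matrix of forms of degree $h$, and $f=\operatorname{tr}(MH)$.

**Lemma 6.1.** *Given $M$ and a blackbox for $f$, one can evaluate $H$ at any point w.h.p. in time $(nd)^{O(k)}(\log q)^{O(1)}$.*

*Proof.* Substitute $U\mathbf x$ for $\mathbf x$, with $U$ random. W.h.p. the path stays regular. Set $\mathbf y=0$, and regard $f=\operatorname{tr}(MH)$ as a linear system for a matrix $H$ over $S_h$. It has a small number of unknowns, by (P4).

The solution is unique. To see this, write $M=M_1PM_2$, where $P$ is the product of the inner layers. The matrices $M_1$ and $M_2$ are nonsingular by (N3). If $\operatorname{tr}(MH_0)=0$, then $\operatorname{tr}(P\cdot M_2H_0M_1)=0$. The entries of $M_2H_0M_1$ have degree $2a$, so they vanish by (N2′). Hence $H_0=0$.

Solving the system gives the value of $H$ at the first column of $U$, which is a uniformly random point. For an arbitrary point, interpolate along a random line, as in Lemma 4.4. ∎

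Now choose random $w\times w$ linear matrices $W_1,\dots,W_\ell$. By (7), the polynomial $\operatorname{tr}(W_1\cdots W_\ell H)$ is computed by the path
$$X_1,\dots,X_{a'},\quad C^{-1}W_1,\ W_2,\dots,W_{\ell-1},\ W_\ell C'^{-1},\quad X_{d-a''+1},\dots,X_d.\tag{8}$$
Its middle $\ell$ layers are uniformly random and independent of all earlier choices. So we have a blackbox for a path that has the same unknown ends as $X$ and a length of our choice.

### 6.2 Non-degenerate ABPs

Put $d_0=d$. As long as $d_j$ is long, put $d_{j+1}=\lceil d_j/2\rceil$. Let $d_J$ be the first short length. Then $J=O(\log d)$, and every $d_j$ is at least 14. Let $a_j$ be the parameter $a$ for the length $d_j$. In particular, $a_0=a$ and $a_J=2$.

For $j\ge1$, property (P2) gives $a_{j-1}\le d_{j-1}/14\le d_j/7$ and $a_j\le d_j/7$. Therefore
$$d_j-2a_{j-1}\ge a_j.\tag{9}$$

Call the path $X$ *non-degenerate* if it is regular and, for all $1\le j\le J$ and $1\le a',a''\le a_{j-1}$,
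$$\Theta_{d_j}\big(X_1,\dots,X_{a'},\,W_1,\dots,W_{d_j-a'-a''},\,X_{d-a''+1},\dots,X_d\big)$$
is a nonzero polynomial in the coefficients of the $W_i$.

This condition is generic. For each triple $(j,a',a'')$, regard $\Theta_{d_j}$ as a polynomial in the coefficients of the $W_i$, and choose one of its nonzero coefficients. That coefficient is a nonzero polynomial of small degree in the coefficients of $X$. Multiply these polynomials together with $\Theta_d$.

### 6.3 The algorithm

**Algorithm 2 (Reconstructing a path).**

1. Apply Lemma 4.4 to $f$, obtaining a list $\mathcal L$ of copies. Form $M$ and the blackbox for $H$ as in Section 6.1.
2. For $j=1,\dots,J$, do the following.
   - (a) Choose $\ell=d_j-h$ random square linear matrices $W_1,\dots,W_\ell$.
   - (b) Apply Lemma 4.4, for length $d_j$, to $\operatorname{tr}(W_1\cdots W_\ell H)$.
   - (c) Discard each output whose entries span the same space as those of some $W_i$ or of a member of $\mathcal L$. Add the rest to $\mathcal L$.
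   - (d) Recompute $M$, $h$ and the blackbox for $H$, using $\mathcal L$ and the original $f$.
3. Recover the remaining layers from $H$, as described below.

*Proof of Theorem 2.* A random path is non-degenerate w.h.p., so assume that $X$ is. We claim that after round $j$, the list $\mathcal L$ consists of copies of distinct square layers of $X$ and includes all $X_i$ with $a_j<i\le d-a_j$. Step 1, which we count as round 0, establishes this for $j=0$.

At the start of round $j\ge1$, the claim gives $a',a''\le a_{j-1}$ in (6). By non-degeneracy, the path (8) is regular w.h.p. Its random middle part has length at least $a_j$, by (9). Hence every $X_i$ with $a_j<i\le a'$ is an inner layer of (8), and the same holds at the other end. Lemma 4.4 returns copies of all these layers.

W.h.p. no $W_i$ has the same span as a layer of $X$. So Step 2(c) removes exactly the inserted layers and the repetitions. This proves the claim.

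After round $J$ we have $a',a''\in\{1,2\}$. Thus $H$ has degree at most 4, and we can interpolate it in all $n$ variables. By (7), $H=\widetilde R\widetilde L$, where
$$\widetilde L=X_1\cdots X_{a'}C^{-1},\qquad \widetilde R=C'^{-1}X_{d-a''+1}\cdots X_d .$$
By (N4), the entries of $\widetilde L$ are independent linear forms or independent quadratic forms of rank $2w$. So they have no common factor. Dividing the first row of $H$ by the gcd of its entries [KT90] gives $\widetilde L$ up to a scalar. Dividing a column of $H$ by the corresponding entry of the result gives $\widetilde R$ up to the inverse scalar. Now $f=\widetilde LM\widetilde R$.

If $\widetilde L$ is linear, it is the first layer of the output. Otherwise $\widetilde L=X_1(X_2C^{-1})$. The first derivatives of the $u$-th entry of $\widetilde L$ span the same space as the entries of $X_1$ together with the $u$-th column of $X_2C^{-1}$. By (N4), these spaces for $u=1$ and $u=2$ intersect in the span of the entries of $X_1$. Let $Y_1$ be a row formed from a basis of the intersection, and solve the linear system $Y_1Y_2=\widetilde L$ for a linear matrix $Y_2$.

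Treat $\widetilde R$ in the same way. Together with the factors of $M$, this gives a $(w,d,n)$-ABP over $\mathbb F$ that computes $f$.

Finally, in every round the blackbox for $H$ queries the original $f$ directly. The costs of the $O(\log d)$ rounds therefore add, and the total running time is $(nd)^{O(k)}(\log q)^{O(1)}$. ∎
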